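# Hardest Finite-Dimensional Subproblems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stein's heuristic holds that an estimation problem is as difficult as its hardest parametric subproblem. Its most favorable setting is a linear parameter of a signal that lies in a convex set and is observed in Gaussian noise. For a scalar parameter, Donoho and Liu showed that one-dimensional subproblems account for at least four fifths of the minimax risk. We ask whether subproblems of higher dimension account for the rest.

They do not. We construct a symmetric convex class whose minimax risk exceeds, by a fixed factor, that of *every* finite-dimensional subproblem. For a parameter of fixed dimension $d$, the factor can be of order $\log d/\log\log d$. The data are then almost useless in the full problem, although the parameter can be estimated accurately in each parametric subproblem.

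In $\mathbf R^n$ the gaps persist up to dimension proportional to $n$, which is the best possible order. Equally large gaps separate the minimax risk from the risk of estimates built on few linear statistics. The mechanism is a statistical form of the failure of the approximation property in Banach spaces.

**AMS Subject Classifications:** Primary 62C20; secondary 62G05, 46B28.

**Key Words and Phrases:** Stein's heuristic, Least favorable submodels, Minimax risk, Linear functionals, Approximation property, Random linear codes.

## 1. Introduction

Suppose we observe $y=x+\sigma z$, where $z$ is Gaussian white noise and $x$ belongs to a known convex class $\mathbf X$. We wish to estimate a linear parameter $L(x)\in\mathbf R^d$. The class may have enormous dimension while $d$ is small. Can the difficulty of the problem be found by looking at parametric families inside $\mathbf X$?

Stein (1956) suggested this way of measuring difficulty, and semiparametric theory is built on it. Donoho and Liu (1989) asked how generally it is exact. For $d=1$ and symmetric $\mathbf X$, they proved that the hardest line segment gives exactly the minimax risk of *affine* estimates. Donoho (1994) removed the symmetry assumption.

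When all estimates are allowed, their argument leaves a factor of up to $5/4$. One might expect to remove it by using planes, three-dimensional families, and so on, since only one feature of $x$ is of interest and convexity lets us average over the others. For a vector parameter, one might at least expect families of some dimension $k(d)$ to give the risk within a universal constant. Both expectations are false:

> *Even for a linear parameter of a convex Gaussian model, the full problem can be harder, by a fixed factor, than all of its finite-dimensional subproblems.*

This has three implications.

[I1] *Lower bounds.* Even for $d=1$, no bound based on parametric subfamilies is sharp in general. In $\mathbf R^n$, a nearly least favorable prior may need dimension proportional to $n$ and exponentially many atoms.

[I2] *Vector parameters.* The heuristic is not correct within any universal constant. There is a problem, with $d$ finite, in which no estimate improves on the estimate $0$ by as much as 1%, while in every finite-dimensional subproblem one can improve on it by 99%.

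[I3] *Reduction of the data.* The estimates of Donoho and Liu use one linear statistic. No number of linear statistics depending only on $d$, however they are processed, suffices to approach the minimax risk.

The classes we construct are artificial. In the scalar case the gap we prove is extremely small, so it settles the question of exactness without affecting the practical value of the $5/4$ bound. We do not determine the largest possible gaps.

Section 2 states the results. Section 3 builds the device behind them, and Sections 4 and 5 apply it. Sections 6 and 7 discuss earlier work and extensions. The lemmas are proved in Section 8.

## 2. Risk of the Hardest k-dimensional Subproblem

The signal $x$ is a finite or infinite real sequence, the $z_i$ are independent $N(0,1)$, and $|\cdot|$ is the Euclidean norm. Until Section 7 we take $\sigma=1$ and $L(x)=(x_1,\dots,x_d)$. For a set $S$ of signals put
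$$R(S)=\inf_{\hat L}\sup_{x\in S}E|\hat L(y)-L(x)|^2,$$
the infimum being over all measurable estimates.

Let $R_k(\mathbf X)$ be the supremum of $R(S)$ over subsets of $\mathbf X$ lying in an affine subspace of dimension $k$. For $\mathbf X\subset l_2$, let $R^k(\mathbf X)$ be the minimax risk among estimates that are functions of $k$ linear statistics. The statistics may be chosen to suit $\mathbf X$. Then
$$R_k(\mathbf X)\le R(\mathbf X)\le R^k(\mathbf X).$$

To cover curved families as well, define the *effective dimension*
$$\dim_*S=\inf_{\hat x}\sup_{x\in S}E|\hat x(y)-x|^2 .$$
By least squares, it is at most $k$ for a subset of a $k$-dimensional affine space, and $O(\log M)$ for a set of $M\ge2$ points.

**Theorem 2.1.** *Let $d=1$. There are constants $q<1$, $c>0$ and $n_0$ for which the following hold, all the classes having positive minimax risk.*

*(a) There is a symmetric convex class $\mathbf X$, compact in $l_p$ for every $p>2$, such that*
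$$R_k(\mathbf X)\le q\,R(\mathbf X)\qquad\text{for every }k.$$

*(b) For each $n\ge n_0$ there is a symmetric polytope $\mathbf X\subset\mathbf R^n$ such that*
$$R(S)\le q\,R(\mathbf X)\qquad\text{for every }S\subset\mathbf X\text{ with }\dim_*S\le cn.$$

*(c) For each $n\ge n_0$ there is a symmetric polytope $\mathbf X\subset\mathbf R^n$ such that*
$$R(\mathbf X)\le q\,R^k(\mathbf X)\qquad\text{for every }k\le cn.$$

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every sufficiently large $d$, statements (a)–(c) hold with*
$$q=C\,\frac{\log\log d}{\log d},$$
*and with $c$, $n_0$ depending on $d$. Moreover $R(\mathbf X)$ in (a) and (b), and $R^k(\mathbf X)$ in (c), are at least $(1-q)\sup_{\mathbf X}|L|^2$.*

The ranges in these statements cannot be enlarged in order. In $\mathbf R^n$ we have $R_n=R=R^n$. If $\mathbf X$ is compact in $l_2$, then $R_k(\mathbf X)\to R(\mathbf X)$, because a bounded estimate has nearly the same maximum risk on $\mathbf X$ as on a fine finite net.

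## 3. Chains of Codes

We construct two kinds of signal, called even and odd. Random signals of the two kinds give almost the same distribution of data. Within any finite-dimensional family, however, one statistic tells them apart, and its variance does not grow with the dimension of the family.

### 3.1. Even and odd signals

Fix $0<\delta\le10^{-2}$, $0<\lambda\le10^{-3}$, and an integer $N\ge C_0\delta^{-4}$, where $C_0$ is a large absolute constant. Fix a length $\ell$, either an odd integer at least 3 or $\infty$. For integers $0\le j\le\ell$ put
$$N_j=2^jN,\quad \kappa_j=1+\min(j,\ell-j),\quad \mu_j=\frac{\delta^2N_j}{\kappa_j^4},\quad \eta_j=\frac{4\delta}{\kappa_j^2},\quad r_j^2=\lambda\mu_j .$$
Then $\sum_{j\ge1}\eta_j\le14\delta$. Also $r_j\to\infty$ if $\ell=\infty$, and $r_\ell^2=\lambda\delta^2N_\ell$ if $\ell$ is finite.

*Level* $j$, for $1\le j\le\ell$, is the space $\mathbf R^{N_j}$. *Link* $j$, for $0\le j\le\ell$, is a code indexed by $G_j=\mathbf F_2^{\lceil\mu_j\rceil}$. It assigns to each $\omega\in G_j$ a unit vector $\alpha_j(\omega)$ on level $j$ and a unit vector $\beta_j(\omega)$ on level $j+1$, whenever these levels exist.

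To form an *even signal*, choose $\omega_j\in G_j$ for each even $j$. Place $r_j\alpha_j(\omega_j)$ on level $j$ and $r_{j+1}\beta_j(\omega_j)$ on level $j+1$. Its *label* is $\omega_0$. An *odd signal* is formed in the same way from the odd links. Thus the two kinds group the levels as
$$\text{even: }(1)(2\,3)(4\,5)\cdots,\qquad\text{odd: }(1\,2)(3\,4)\cdots .$$

A *random* signal has independent uniform $\omega_j$. Let $P_e$ and $P_o$ be the laws of a random even and a random odd signal plus noise. Let $P_\omega$ be the law for a random even signal with label $\omega$. Let $Q$ be the law when all signal coordinates are independent random signs, of size $r_j/\sqrt{N_j}$ on level $j$. Put $\zeta=\exp(-\delta^2N/4000)$.

**Lemma 3.1 (Hiding Lemma).** *The links can be chosen so that:*

*(i) On each level $j$, any two differently indexed vectors among the $\beta_{j-1}(\omega)$ and $\alpha_j(\omega')$ have inner product at most $\eta_j$ in absolute value.*

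*(ii) $\chi^2(P_e,Q)$ and $\chi^2(P_o,Q)$ are at most $\lambda^3\zeta$, and $1+\chi^2(P_\omega,Q)\le e^{2r_1^2}(1+\lambda^3\zeta)$.*

We fix such links.

### 3.2. Convex combinations

A *state* is a sequence $p=(p_j)$ of signed measures on the $G_j$ with $\|p_{j-1}\|_1+\|p_j\|_1\le1$ for all $j\ge1$. Its signal on level $j$ is $r_ju_j$, where
$$u_j=\sum_\omega p_{j-1}(\omega)\beta_{j-1}(\omega)+\sum_\omega p_j(\omega)\alpha_j(\omega).$$
The states form a symmetric convex set, compact in the product topology.

Let $A_\omega$ be the closed convex hull of the even signals with label $\omega$, and $B$ that of the odd signals. Points of $A_\omega$ come from states in which $p_0$ is the unit mass at $\omega$. Points of $B$ come from states with $p_0=0$.

We have $|u_j|\le1$, and Lemma 3.1(i) gives
$$\big|\,|u_j|^2-|p_{j-1}|^2-|p_j|^2\,\big|\le\eta_j. \tag{3.1}$$
So the alternating sum of the $|u_j|^2$ telescopes to $|p_0|^2$ plus a boundary term. Each $|u_j|^2$ can be estimated by a sum of squares. The boundary term can be supplied if the signal can be recovered on just one level, however remote. Put
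$$V=\frac{C_1}{\lambda^2\delta^4N},\qquad C_1=12\sum_{j\ge1}(j+1)^82^{-j}.$$

**Lemma 3.2 (Reading Lemma).** *Let $\hat u$ be any estimate of $u_i$, for some level $i$. There is a statistic $T$ such that, in every state,*
$$T=|p_0|^2+Z+e,\qquad |e|\le\min\big(2,\;10\sqrt\delta+2|\hat u-u_i|\big).$$
*Here $Z$ depends only on the state and the noise in the chain, $EZ=0$, $EZ^2\le V$, and*
$$P(|Z|>s)\le2e^{-s^2/(4V)}\qquad(0<s\le1).$$

### 3.3. Cut chains

For part (c) of the theorems we use a *cut chain*. Take $\ell$ finite and delete link $\ell$, so that $p_\ell=0$ and odd signals vanish on the last level. Also reduce $r_\ell$ to the value given by $r_\ell^4=12N_\ell/V$. Let $P_o'$ be the law obtained from $P_o$ by filling the empty level with independent signs of size $r_\ell/\sqrt{N_\ell}$.

**Lemma 3.3.** *For a cut chain:*

*(i) There is a statistic as in Lemma 3.2 with $|e|\le10\sqrt\delta$. It requires no $\hat u$.*

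*(ii) Lemma 3.1(ii) holds with $P_o'$ in place of $P_o$.*

*(iii) If the last level is seen only through an orthogonal projection of rank at most $k$, then $P_o$ and $P_o'$ are within total variation $(24k/(VN_\ell))^{1/2}$.*

## 4. A Scalar Functional

In this section we prove Theorem 2.1. Fix $\delta=10^{-6}$ and $N=\lceil C_0\delta^{-4}\rceil$. We take $\lambda$ small. All constants, including those in $O(\cdot)$, are independent of $\lambda$ and $\ell$.

### 4.1. The class

Let $f(y)=\tanh(y/2)$, and for $h=(\theta,t)\in\mathbf R^2$ put
$$F(h)=E\,(f(\theta+z)-t)^2 .$$
This is a smooth even function. Let $h_*=(\tfrac12,1)$ and $R_0=F(h_*)$. The rule $f$ is Bayes for $t$ when $h=\pm h_*$ with equal probability and only $\theta+z$ is observed.

**Lemma 4.1.** *The function $s\mapsto F(sh_*)$ has second derivative at least $7/8$ on $[-1,1]$. At $h_*$, the Hessian of $F$ is positive definite and $t-Ef(\theta+z)\ge3/4$.*

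In particular $\partial F/\partial t>0$ at $h_*$, so nearby the curve $F=R_0$ is a smooth graph over $\theta$. Let $M=|G_0|$. Let $h_\omega$, $\omega\in G_0$, be the points on this curve with
$$\theta=\tfrac12\pm\lambda i/M,\qquad i=1,\dots,M/2 .$$
These points and $h_*$ are at least $\lambda/M$ apart, and
$$h_\omega-h_*=O(\lambda),\qquad \operatorname{ave}_\omega h_\omega-h_*=O(\lambda^2). \tag{4.1}$$

A signal consists of three numbers $(\lambda^3t,\theta,m)$ followed by a chain. Estimating $L$ is equivalent to estimating $t$, and we compute all risks for $t$. Consider the following $M+1$ sets of signals:

- for each $\omega\in G_0$, those with $(\theta,t)=h_\omega$, $m=1$, and chain part in $A_\omega$;
- for $\omega=*$, those with $(\theta,t)=h_*$, $m=-1$, and chain part in $B$.

Let $\mathbf X$ be the convex hull of these sets and their negatives. On $\mathbf X$ we have $|t|\le2$.

### 4.2. Risk of the full problem

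We show that
$$R(\mathbf X)\ge R_0-O(\lambda^3). \tag{4.2}$$

Choose even or odd with equal probability, and draw a random chain signal of that kind. Attach the corresponding $(\lambda^3t,\theta,m)$, and multiply the whole by a random sign. This defines a prior on $\mathbf X$. The first observation is within total variation $\lambda^3$ of pure noise, so discarding it changes the Bayes risk by $O(\lambda^3)$.

Let $P^\circ$ be the product of three laws: $\frac12\sum_\pm N(\pm\frac12,1)$ for $y_\theta$, $\frac12\sum_\pm N(\pm1,1)$ for $y_m$, and $Q$ for the chain. Let $\rho$ be the marginal density of the data with respect to $P^\circ$, and put
$$\nu=\rho\,E[t-f(y_\theta)\mid y].$$
Since $F=R_0$ on the support of the prior, the Bayes risk equals
$$R_0-\int\nu^2/\rho\;dP^\circ. \tag{4.3}$$

Let $a(h)$ be the density of $N(\theta,1)$ with respect to the first factor of $P^\circ$. To compute $\rho$, put $K(h)=a(h)$. To compute $\nu$, put $K(h)=(t-f)a(h)$. In either case $K$ is a smooth map into $L_2$.

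Let $b_\pm\le2$ be the densities of $N(\pm1,1)$ with respect to the second factor. Let $q_e,q_o,q_\omega$ be those of $P_e,P_o,P_\omega$ with respect to $Q$. The half of the prior with positive sign contributes
$$\tfrac14b_+\operatorname{ave}_\omega K(h_\omega)q_\omega+\tfrac14b_-K(h_*)q_o .$$
Now
$$\begin{aligned}\operatorname{ave}K(h_\omega)q_\omega-K(h_*)={}&K(h_*)(q_e-1)+\operatorname{ave}\big(K(h_\omega)-K(h_*)\big)\\&+\operatorname{ave}\big(K(h_\omega)-K(h_*)\big)(q_\omega-1).\end{aligned}$$
By Lemma 3.1(ii), (4.1), and $r_1^2=O(\lambda)$, these three terms have $L_2(P^\circ)$ norms $O(\lambda^{3/2})$, $O(\lambda^2)$ and $O(\lambda^{3/2})$. Also $\|q_o-1\|\le\lambda^{3/2}$.

The other half of the prior is a reflection of this one. Up to $O(\lambda^{3/2})$, the total is therefore
$$\tfrac14(b_++b_-)\big(K(h_*)+K(-h_*)\big).$$
Since $b_++b_-=2$ and $a(\pm h_*)=1\pm f$, this equals 1 for $\rho$ and 0 for $\nu$. Hence $\|\rho-1\|^2+\|\nu\|^2=O(\lambda^3)$.

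Finally $|\nu|\le3\rho$. Considering $\rho\ge\frac12$ and $\rho<\frac12$ separately gives
$$\nu^2/\rho\le2\nu^2+18(\rho-1)^2 .$$
With (4.3), this proves (4.2).

### 4.3. Risk of the subproblems

Suppose that $S\subset\mathbf X$ admits, for some level $i$, an estimate $\hat u$ with
$$\sup_SE|\hat u-u_i|^2\le\delta. \tag{4.4}$$
We show that
$$R(S)\le R_0-c_1\lambda^2. \tag{4.5}$$

Write $x\in\mathbf X$ as a convex combination of points of the $2(M+1)$ generating sets, with weights $w_{\pm,\omega}$. Its chain part comes from a state with $p_0(\omega)=w_{+,\omega}-w_{-,\omega}$. Put $\Delta=1-\max w_{\pm,\omega}$.

First, mixing lowers the risk of $f$:
$$F(h)\le R_0-c_2\lambda^2\Delta. \tag{4.6}$$
To see this, suppose by symmetry that $s=\sum_\omega w_{-,\omega}\le\frac12$. Write $h=(1-s)h^+-sh^-$, with $h^\pm$ in the convex hull of $h_*$ and the $h_\omega$.

By Lemma 4.1, for small $\lambda$ the function $s'\mapsto F((1-s')h^+-s'h^-)$ has second derivative at least 3 on $[0,1]$. Convexity of $F$ near $h_*$ gives $F(h^\pm)\le R_0$. Therefore
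$$R_0-F(h)\ge\tfrac12\big(R_0-F(h^+)\big)+\tfrac34s .$$
With $\bar w_\omega=w_{+,\omega}/(1-s)$, strong convexity near $h_*$ gives
$$R_0-F(h^+)\ge c_3\sum_{\omega,\omega'}\bar w_\omega\bar w_{\omega'}|h_\omega-h_{\omega'}|^2\ge c_3(\lambda/M)^2(1-\max\bar w_\omega).$$
As $\Delta\le s+1-\max\bar w_\omega$, (4.6) follows.

Second, when there is little mixing, the chain helps. Put
$$U=\big(t-Ef(\theta+z)\big)\,m\,\big(|p_0|^2-\tfrac12\big).$$
When $\Delta=0$, each of the four combinations of sign and parity gives $U\ge\frac38-O(\lambda)\ge\frac13$. Since $U$ is Lipschitz in the weights, $U\ge\frac13-C_2\Delta$ in general.

Take $T$ from Lemma 3.2 and define
$$\hat t=f(y_\theta)+\gamma\,y_m\,(T-\tfrac12).$$
The variables $y_\theta$, $y_m$, $Z$ are independent. By (4.4), $\|e\|_2\le12\sqrt\delta$. Hence
$$E\,(f(y_\theta)-t)\,y_m\,(T-\tfrac12)\le-U+3\sqrt2\cdot12\sqrt\delta\le-\tfrac16+C_2\Delta .$$
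Since $|e|\le2$ and $V=O(\lambda^{-2})$, we also have $Ey_m^2(T-\frac12)^2\le C_3\lambda^{-2}$. So on $S$,
$$E(\hat t-t)^2\le R_0-c_2\lambda^2\Delta-\tfrac13\gamma+2C_2\gamma\Delta+C_3\gamma^2\lambda^{-2}.$$
Choose $\gamma=c_4\lambda^2$ with $2C_2c_4\le c_2$ and $C_3c_4\le\frac16$. The right side is then at most $R_0-\gamma/6$, which proves (4.5).

### 4.4. Proof of Theorem 2.1

Fix $\lambda$ so small that the $O(\lambda^3)$ terms above and below are less than $c_1\lambda^2/2$. Then (4.2) and (4.5) give a ratio $q<1$ that does not depend on $\ell$.

*(a)* Take $\ell=\infty$. Let $S$ lie in a $k$-dimensional affine space. Projecting the data of level $i$ onto the image of that space estimates $u_i$ with mean squared error at most $k/r_i^2$. So (4.4) holds for large $i$.

For compactness, embed each level isometrically in a larger space by repeating and rescaling its coordinates. By sufficiency, no risk changes. Use enough repetitions that level $j$ has $l_{2+1/j}$ norm at most $2^{-j}$ throughout $\mathbf X$. The class is compact in the product topology, and now has uniformly small tails in each $l_p$, $p>2$.

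*(b)* Take $\ell$ finite. The ambient dimension is of order $N_\ell$, and so is $r_\ell^2$. Thus, for large $\ell$ and small $c$, the condition $\dim_*S\le cn$ implies (4.4) with $i=\ell$. Other values of $n$ are reached by adding zero coordinates.

*(c)* Use a cut chain. By Lemma 3.3(i), (4.5) holds for $S=\mathbf X$.

Any $k$ linear statistics are functions of the observations outside level $\ell$ and of a projection of level $\ell$ of rank at most $k$. In the prior of Section 4.2, fill the last level of the odd signals with random signs. By Lemma 3.3(ii), the Bayes risk is then at least $R_0-O(\lambda^3)$, even with all the data. By Lemma 3.3(iii), this filling changes the joint law of $t$ and the reduced data by at most $\lambda^3$ in total variation, provided $k\le cn$ with $c$ small. So $R^k(\mathbf X)\ge R_0-O(\lambda^3)$. □

## 5. Vector Parameters

We now prove Theorem 2.2. The parameter will describe a path in a forest, and the nodes on the path will be marked by even signals.

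### 5.1. The class

Let
$$J=\left\lfloor\frac{\log d}{22\log\log d}\right\rfloor,\qquad\delta=J^{-6},\qquad\lambda=10^{-3}.$$
All inequalities below are for large $J$.

Build a forest with depths $1,\dots,J$ and $n_i$ nodes at depth $i$, starting from $n_1=J$ roots. Each node at depth $i<J$ carries its own copy of a chain with $N=\lceil J^{32}\log n_i\rceil$. Its children are indexed by the labels of that chain. All chains have the same length $\ell$.

Write $\zeta_i$, $V_i$ for the values of $\zeta$, $V$ at depth $i$. The choice of $N$ gives
$$\sum_{i<J}n_i\sqrt{\zeta_i}\le\frac1{3J},\qquad\sum_{i<J}2n_ie^{-\delta/(4V_i)}\le J^{-2}, \tag{5.1}$$
and $r_1\ge1/\delta$ in every chain.

Also $\log n_{i+1}\le J^{21}\log n_i$, so the logarithm of the number of nodes is at most $J^{21J}$. Since $d\ge J^{22J}$, random sign vectors and Hoeffding's inequality give unit vectors $e_v\in\mathbf R^d$, one per node, with pairwise inner products at most $J^{-2}$ in absolute value. Thus
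$$\Big|\,\big|\textstyle\sum a_ve_v\big|^2-\sum a_v^2\,\Big|\le1\qquad\text{whenever }\textstyle\sum|a_v|\le J. \tag{5.2}$$

For each path $v_1,\dots,v_J$ from a root to a leaf, consider the signals of the following form:

- the first $d$ coordinates are $\varepsilon t$, where $t=\sum_ie_{v_i}$;
- for $i<J$, the chain at $v_i$ lies in $A_\omega$, where $\omega$ is the label of $v_{i+1}$;
- every other chain lies in $B$.

Let $\mathbf X$ be the convex hull of these signals and their negatives. Then $|t|^2\le J+1$ on $\mathbf X$. Take $\varepsilon>0$ so small that the first $d$ observations are within total variation $1/(3J)$ of pure noise. We again compute risks for $t$.

### 5.2. Risk of the full problem

Choose a uniform random path and random chain signals. Replace the first $d$ observations by pure noise, and the data at each node off the path by a sample from $Q$.

Given $v_{J-1}$, the leaf now affects only the chain at $v_{J-1}$. The law of that chain is $P_e$, which we replace by $Q$. Then $v_{J-1}$ affects only the chain at $v_{J-2}$, and we continue up to the root.

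At the end, the data are independent of $v_1$. By Lemma 3.1(ii) and (5.1), the joint law of $v_1$ and the data has changed by at most $1/J$ in total variation. So in the original model
$$E\max_vP(v_1=v\mid y)\le2/J.$$

At each depth, the sum of the squared posterior probabilities of the nodes is at most this maximum. By (5.2), $E|E[t\mid y]|^2\le3$, while $|t|^2\ge J-1$ under the prior. Hence
$$R(\mathbf X)\ge J-4. \tag{5.3}$$

### 5.3. Risk of the subproblems

Suppose that, on $S\subset\mathbf X$, one level of each chain can be estimated so that
$$\sup_S\sum_vE|\hat u_v-u_v|^2\le\delta/J^2. \tag{5.4}$$
We show that
$$R(S)\le10. \tag{5.5}$$

Each $x\in\mathbf X$ has a representation $t=\sum_v\pi(v)e_v$. Here $\pi$ is a signed measure on the leaves with $\|\pi\|_1\le1$, and $\pi(v)$ is its mass below $v$. The chain at $v$ has a state with
$$|p_0|^2=s(v):=\sum_{w\text{ child of }v}\pi(w)^2 .$$
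Put $s(v)=0$ at leaves. Let $\tau(v)$ be the mass of $|\pi|$ below $v$. Then $\sqrt{s(v)}\le\tau(v)\le1$ and $\sum_v\tau(v)\le J$.

Expanding the square shows that, at every node,
$$\pi(v)^2-s(v)\le\tau(v)^2-\sum_{w\text{ child of }v}\tau(w)^2 .$$
The right sides are nonnegative, and their sum over all nodes telescopes to at most 1. With $b=13\sqrt\delta$, it follows that
$$\sum_{v:\,s(v)\le3b}\pi(v)^2\le1+J\sqrt{3b}\le2. \tag{5.6}$$

Let $T_v$ be the statistic of Lemma 3.2 for the chain at $v$. By (5.1), (5.4) and Markov's inequality, the event
$$\mathcal E=\{|T_v-s(v)|\le b\text{ for all non-leaves }v\}$$
has probability at least $1-2J^{-2}$.

*Keep* a node of depth $2,\dots,J-1$ if $T_v>2b$. Estimate its coefficient by
$$\hat\pi(v)=\langle\beta_0(v),y_1\rangle/r_1,$$
where $\beta_0$, $r_1$ and the first-level data $y_1$ belong to the chain of its parent. This has bias at most $\eta_1\le4\delta$ and standard deviation at most $\delta$. Let $\hat t$ be $\sum_{\text{kept}}\hat\pi(v)e_v$, projected onto the ball of radius $\sqrt{J+1}$.

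On $\mathcal E$, the kept nodes lie in the nonrandom set $\{v:s(v)>b\}$, which has at most $J/b$ members. Their contribution to the error has root mean square at most $5\delta J/b\le1$.

On $\mathcal E$, every other node is a root or has $s(v)\le3b$. By (5.6), the squares of these coefficients sum to at most 3. By (5.2), their contribution to the error has norm at most 2. Therefore
$$E|\hat t-t|^2\le(1+2)^2+4(J+1)\cdot2J^{-2}\le10 .$$

### 5.4. Proof of Theorem 2.2

There are finitely many chains. So (5.4) follows, just as (4.4) did, for every finite-dimensional $S$ when $\ell=\infty$. It also follows when $\ell$ is finite and large and $\dim_*S\le cn$, with $c$ depending on $d$. Compactness and intermediate values of $n$ are handled as in Section 4.4. Now (5.3) and (5.5) give (a) and (b), with $q=10/(J-4)$.

For (c), use cut chains. Then (5.5) holds for $S=\mathbf X$. Any $k$ linear statistics see each last level through a projection of rank at most $k$. If $k\le cn$ with $c$ small, Lemma 3.3 lets us replace $P_o$ by $P_o'$ at all nodes off the path, at a total cost of $1/(3J)$. The total variation in Section 5.2 is still at most $1/J$, so $R^k(\mathbf X)\ge J-4$.

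The last assertion of the theorem follows from $\sup_{\mathbf X}|t|^2\le J+1$. □

## 6. Comparison with Earlier Work

### 6.1. Stein's heuristic

Ritov and Bickel (1990) showed that information bounds derived from parametric submodels need not be attainable. Their examples involve a nonlinear functional or a nonconvex model. Cai and Low (2004) study the additional cost of nonconvexity for linear functionals.

For linear functionals on convex classes, the results have been positive. Ibragimov and Hasminskii (1984), Donoho and Liu (1989) and Donoho (1994) treat Gaussian noise. The constant $5/4$ is from Donoho, Liu and MacGibbon (1990). Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain constant-factor results for other sampling models. Theorem 2.1 shows that passing to larger parametric families cannot reduce such constants to 1.

For vector parameters, the polyhedral estimates of Juditsky and Nemirovski (2020) process a list of linear statistics nonlinearly. By Theorem 2.2(c), such estimates cannot be within a universal constant of minimax on all symmetric classes if the length of the list depends only on $d$.

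### 6.2. The approximation property

The following elementary fact indicates where a counterexample must be sought.

**Proposition 6.1.** *Let $\mathbf X\subset l_2$. Suppose that a linear contraction $A$ of rank $k$ satisfies $A\mathbf X\subset(1+\varepsilon)\mathbf X$ and $|L(Ax)-L(x)|\le b$ on $\mathbf X$. Then*
$$R^k(\mathbf X)^{1/2}\le(1+\varepsilon)R_k(\mathbf X)^{1/2}+b .$$

**Proof.** Add independent Gaussian noise to $Ay/(1+\varepsilon)$ to make its covariance the identity on the range of $A$. The result is an observation of $Ax/(1+\varepsilon)$, which lies in a $k$-dimensional section of $\mathbf X$. Apply a nearly minimax estimate for that section, multiply by $1+\varepsilon$, and average over the added noise. □

So the heuristic is nearly exact whenever the class has good finite-rank approximations of the identity. Enflo (1973) showed that Banach spaces need not have them. In Davie's (1973) version of that construction, the characters of finite groups are split at random between adjacent blocks, and a sequence of traces telescopes.

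Our overlapping links and the telescoping in (3.1) are modeled on Davie's idea. The additional requirement here is that the norms on each level be estimable while the codewords remain hidden. That a sufficiently large random code is hidden by noise is the soft covering phenomenon of Wyner (1975). The computation for Lemma 3.3(iii) is a standard one in signal detection (Ingster and Suslina, 2003).

## 7. Extensions

The gap also appears in the usual asymptotic setting of a fixed compact class and vanishing noise. Here $q$ is the constant of Theorem 2.1.

**Corollary 7.1.** *There are a compact, convex, symmetric $\mathbf X\subset l_2$ and a linear functional $L$, continuous on $\mathbf X$, such that for every $k$*
$$\liminf_{\sigma\to0}R_k(\mathbf X;\sigma)/R(\mathbf X;\sigma)\le q .$$

**Proof.** Take problems $(\mathbf X_j,L_j)$ from Theorem 2.1(b), with dimensions tending to infinity. Scale each $L_j$ so that the minimax risk is 1. Put
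$$\mathbf X=\prod_j\sigma_j\mathbf X_j,\qquad L(x)=\sum_j\sigma_j^{-1/2}L_j(x^{(j)}).$$
Starting from $\sigma_0=1$, choose $\sigma_j$ decreasing so fast that
$$\sigma_j\operatorname{diam}\mathbf X_j\le2^{-j},\qquad\sigma_j^{1/2}\max_{\mathbf X_j}|L_j|\le2^{-j}\sigma_{j-1}^{1/2},\qquad\sigma_j^{1/2}\sum_{i<j}\sigma_i^{-1/2}\|L_i\|\le1/j .$$
These conditions give compactness and continuity.

At noise level $\sigma_j$, setting the other blocks to zero shows that $R\ge\sigma_j$. In a $k$-dimensional subproblem, estimate the earlier blocks by their observations and the later blocks by zero. For large $j$, Theorem 2.1(b) applies to block $j$. This gives
$$R_k^{1/2}\le\sigma_j^{1/2}\big(\sqrt q+1/j+2^{-j}\big).\qquad\square$$

The gap also appears in Stein's setting of independent sampling.

**Corollary 7.2.** *Let $d$ and $q$ be as in either theorem, and let $q'>q$. For every $k$ there are a sample size, a convex class of distributions on a finite set, and a $d$-dimensional linear parameter, for which $R_k\le q'R$ and $R>0$.*

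**Proof.** Take $\mathbf X\subset\mathbf R^n$ from part (b), with $cn\ge k$. For sample size $m$, define distributions on $\{1,\dots,n\}\times\{+,-\}$ by
$$P_x(i,\pm)=\frac{1\pm x_i\sqrt{n/m}}{2n}.$$
The map $x\mapsto P_x$ is affine and one-to-one. As $m\to\infty$, local asymptotic normality gives convergence in Le Cam's distance to the experiment $N(x,I)$ on each finite subset of $\mathbf X$ (Le Cam, 1986).

The Hellinger distance between $P_x^m$ and $P_{x'}^m$ is $O(|x-x'|)$, uniformly in large $m$. So the convergence holds on the whole compact set $\mathbf X$. Estimates may be confined to a bounded set, and hence the minimax risks converge uniformly over all subsets of $\mathbf X$. □

## 8. Proofs

**Proof of Lemma 3.1.**

Let each coordinate of each link be, up to normalization, $\omega\mapsto s(-1)^{\omega\cdot g}$. Choose all the signs $s$ and elements $g\in G_j$ independently and uniformly. We use the inequalities
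$$\mu_{j-1}\le8\mu_j,\qquad\mu_j\ge\delta^2N(j+1)/300,\qquad\delta^2N\ge\sqrt{C_0N}. \tag{8.1}$$

Each inner product in (i) is an average of $N_j$ independent uniform signs. It exceeds $\eta_j$ in absolute value with probability at most $2e^{-8\mu_j}$. Within one link the inner product depends only on $\omega+\omega'$. So the number of events on level $j$ is at most
$$3|G_{j-1}||G_j|\le12\cdot2^{9\mu_j},$$
and (i) fails there with probability at most $24e^{-\mu_j}$.

For (ii), consider link $j$. It has $n'\le3N_j$ coordinates, with amplitudes $a_i$ satisfying $a_i^2\le16\lambda\delta^2/\kappa_j^4\le1$. Given $\omega$, the density of its data with respect to $Q$ is
$$\prod_i\big(1+s_i(-1)^{\omega\cdot g_i}\tanh a_iy_i\big). \tag{8.2}$$
Averaging over $\omega$ leaves the terms indexed by sets $W$ with $\sum_{i\in W}g_i=0$. These terms are orthogonal under $Q$, and $E_Q\tanh^2a_iy_i\le2a_i^2$. If $B_h$ is the number of such sets of size $h$, the divergence of the link satisfies
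$$\chi_j^2\le\sum_{h\ge1}B_h\,(32\lambda\delta^2/\kappa_j^4)^h .$$

Now $EB_h\le2^{-\mu_j}n'^h/h!$. By Markov's inequality, except with probability $2^{-\mu_j/2}$,
$$B_h\le2^{-\mu_j/2}(6N_j)^h/h!\qquad\text{for all }h\ge1 .$$
By (8.1), this bound is less than 1 for $h=1,2$ when $C_0$ is large. Thus $B_1=B_2=0$, and
$$\chi_j^2\le2^{-\mu_j/2}(192\lambda\mu_j)^3e^{192\lambda\mu_j}\le\lambda^3e^{-\mu_j/10}.$$

By (8.1) again, all the failure probabilities sum to less than 1, and
$$\prod_j(1+\chi_j^2)\le1+\lambda^3\zeta .$$
The quantity $1+\chi^2$ is multiplicative over independent links. For $\ell=\infty$ this follows by $L_2$ martingale convergence. This gives the bounds for $P_e$ and $P_o$.

For $P_\omega$, formula (8.2) shows that link 0 contributes a factor at most $(1+2r_1^2/N_1)^{N_1}\le e^{2r_1^2}$. □

**Proof of Lemma 3.2.**

Define
$$\Psi(u)=\min\Big(1,\ \min_{p'}\big\{|p'_{i-1}|^2+2|u-u_i(p')|\big\}\Big),$$
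the inner minimum being over states. This function is 2-Lipschitz, with values in $[0,1]$.

Applying (3.1) to the state $(p-p')/2$ gives
$$|p_{i-1}-p'_{i-1}|\le|u_i(p)-u_i(p')|+2\sqrt{\eta_i}.$$
Hence
$$|p_{i-1}|^2-4\sqrt{\eta_i}\le\Psi(u_i(p))\le|p_{i-1}|^2 .$$

With $y_j$ the data on level $j$, put
$$T=\sum_{1\le j<i}(-1)^{j-1}\frac{|y_j|^2-N_j}{r_j^2}+(-1)^{i-1}\Psi(\hat u).$$
Let $Z$ be the sum over $j$ minus its expectation. By (3.1), that expectation is within $14\delta$ of $|p_0|^2-(-1)^{i-1}|p_{i-1}|^2$. Since $14\delta+4\sqrt{\eta_i}\le10\sqrt\delta$, the bounds on $e$ follow.

The signal on level $j$ has squared norm at most $r_j^2\le N_j$. The formulas for the noncentral chi-squared distribution therefore give
$$\operatorname{Var}|y_j|^2\le6N_j,\qquad\log Ee^{a(|y_j|^2-E|y_j|^2)}\le6N_ja^2\quad(|a|\le\tfrac14).$$
Moreover $\sum_j6N_j/r_j^4\le V/2$. We use only the weaker bound $V$, which also implies $r_j^2\ge6/V$. Thus $EZ^2\le V$, and $Ee^{aZ}\le e^{Va^2}$ for $|a|\le1/(2V)$. Taking $a=\pm s/(2V)$ gives the tail bound. □

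**Proof of Lemma 3.3.**

For (i), extend the sum defining $T$ to all $j\le\ell$ and omit $\Psi$. There is no boundary term, since $p_\ell=0$. The last level adds $6N_\ell/r_\ell^4=V/2$ to the variance bound, so the preceding proof applies.

For (ii), reducing amplitudes preserves the bounds on the $\chi_j^2$, and a level of independent signs contributes no divergence.

For (iii), let $\Pi$ be the projection and $a=r_\ell/\sqrt{N_\ell}$. Let $\xi,\xi'$ be independent sign vectors and $g$ a standard Gaussian vector. Then
$$1+\chi^2\big(\Pi(a\xi+z),\Pi z\big)=Ee^{a^2\langle\Pi\xi,\xi'\rangle}\le Ee^{a^4|\Pi\xi|^2/2}=Ee^{a^2\langle\Pi g,\xi\rangle}\le Ee^{a^4|\Pi g|^2/2}\le(1-a^4)^{-k/2}.$$
If $ka^4\le\frac12$, the divergence is at most $2ka^4=24k/(VN_\ell)$, and total variation is at most its square root. Otherwise the stated bound exceeds 1. □

## References

Cai, T. T. and Low, M. G. (2004) Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

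Davie, A. M. (1973) The approximation problem for Banach spaces. *Bull. London Math. Soc.* **5**, 261–266.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D. L. and Liu, R. C. (1989) Hardest one-dimensional subproblems. Technical Report 178, Department of Statistics, University of California, Berkeley.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

Enflo, P. (1973) A counterexample to the approximation problem in Banach spaces. *Acta Math.* **130**, 309–317.

Ibragimov, I. A. and Hasminskii, R. Z. (1984) On nonparametric estimation of the value of a linear functional in Gaussian white noise (in Russian). *Teor. Veroyatnost. i Primenen.* **29**, 19–32.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

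Juditsky, A. and Nemirovski, A. (2009) Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

Juditsky, A. and Nemirovski, A. (2020) On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.* **14**, 458–502.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory.* Springer.

Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

Stein, C. (1956) Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* **1**, 187–195.

Wyner, A. D. (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.
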